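# One-Shot Wyner–Ziv Compression of a Uniform Source with Discrete Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-shot Wyner–Ziv compression of a uniform source under absolute error, with rate measured by the unconditional entropy of the encoder output. For every side information channel with a finite output alphabet, we find the exact high-rate saving. When the side information is a quantized version of the source, the saving is the concave envelope of its collision entropy. Unless the cells are equal, this is strictly below the Shannon entropy, which a conditional entropy coder would save. With $K$ cells, the largest high-rate loss is $\log\log K+\log 2-2+o(1)$ nats. For a fixed quantized side information model and blocks of $n\to\infty$ samples at distortion $o(n^{-2})$, we determine both optimal entropies up to $o(1)$. The loss per block tends to $V/2$ if the varentropy $V$ of the side information is at most one, and to $\frac12\log(eV)$ otherwise.

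## I. Introduction

Wyner and Ziv [1] determined the rate needed to describe a source $X$ to a decoder that holds correlated side information (SI) $Y$. At high resolution, under regularity conditions, the SI saves $I(X;Y)$ nats per sample, just as if the encoder had it too [2]. A scalar quantizer obtains the same saving when an ideal Slepian–Wolf coder follows it [3].

Ülger and Erkip [4] considered a simpler architecture for a uniform source. A quantizer $f$ is followed by an ordinary entropy coder, so the rate is $H(f(X))$. Learned distributed compressors with a marginal entropy model are trained on this rate [5]. One of the SI models in [4] is a coarse quantization of $X$. Since the encoder can compute this SI, [4, Theorem 2] equates the decoder-only and conditional entropy–distortion functions. A remark there extends the theorem to unequal cells.

The identification is valid if the entropy coder may also switch tables according to $Y$. The rate $H(f(X))$, however, describes a single table, and an index whose distribution depends on $Y$ then spends $I(f(X);Y)$ nats on something the decoder already knows. This leads to our question: *how much is quantized SI worth when all of its cells share one entropy coder?*

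We show that the two functions differ even for equal cells, where we find the decoder-only function at every rate. At high rate, the saving is the concave envelope of the Rényi entropy of order two. This is a special case of a formula for every finite-valued SI. We then evaluate the envelope, find the worst partition to within $o(1)$, and determine the loss that remains for long blocks at high resolution.

Earlier work on scalar Wyner–Ziv codes includes optimality conditions and high-rate approximations [6], and fixed-rate converses from generalized data processing [7]. Our envelope is known in cryptography, where raising the average Rényi entropy by conditioning is called spoiling knowledge [8], [9]. The closest coding problem we know is Li's lossless conditional compression [10], which involves the concave envelope of min-entropy. The support condition in our general formula comes from zero-error coding [11] and graph entropy [12]. Our block codes use Zador's random quantizers [13]. The matching converse rests on a covering lemma whose proof adapts two ideas from probability: invariance under Gaussian perturbations [14] and positivity of overlaps [15].

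Section II sets up the problem, Section III contains the results, and Section IV gives examples. The longer proofs are in the appendices.

## II. System Model

Logarithms are natural, $|A|$ is Lebesgue measure, and $x_+=\max(x,0)$. For a probability mass function (pmf) $\pi$, write $\|\pi\|^2=\sum_k\pi_k^2$. Its Shannon entropy is $H(\pi)$ and its collision entropy is $H_2(\pi)=-\log\|\pi\|^2$.

Let $X\sim\mathrm{Unif}([0,1])$ and $Y\in\{1,\dots,K\}$, and let $(X^n,Y^n)$ consist of $n$ independent copies of $(X,Y)$. For $n=1$, the next two definitions are those of [4].

**Definition 1.** A code with decoder-only SI consists of a measurable encoder $f:[0,1]^n\to\mathbb N$ and a decoder $g:\mathbb N\times\{1,\dots,K\}^n\to\mathbb R^n$. The entropy–distortion function $H_{SI,n}(\Delta)$ is the infimum of $H(f(X^n))$ over codes satisfying
$$\tfrac1n\,\mathbb E\|X^n-g(f(X^n),Y^n)\|_1\le\Delta .$$

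**Definition 2.** The conditional entropy–distortion function $H_{C,n}(\Delta)$ is defined in the same way, except that $f$ may also depend on $Y^n$ and the rate is $H(f(X^n,Y^n)\mid Y^n)$.

Both entropies are totals for the block. We omit the subscript $n$ when $n=1$.

We consider two SI models. For *quantized SI*, $[0,1]$ is partitioned into intervals of lengths $a_1,\dots,a_K>0$, and $Y$ names the interval containing $X$. For *noisy SI*, $Y$ is the output of an arbitrary measurable channel $P(y|x)$. The second model includes the first.

**Definition 3.** Let $S(x)=\{y:P(y|x)>0\}$. A pmf on the nonempty subsets of $\{1,\dots,K\}$ is *admissible* if the subsets of positive mass are pairwise disjoint. The *gain* of the SI is
$$G=\max\sum_t\lambda_tH_2(\pi_t),$$
where the maximum is over all ways to write the pmf of $S(X)$ as a mixture $\sum_t\lambda_t\pi_t$ of admissible pmfs.

The admissible pmfs form a compact set containing all point masses, so the convex hull of the pairs $(\pi,H_2(\pi))$ is compact. Hence a finite mixture attains the maximum, and countable mixtures do no better. For quantized SI we have $S(X)=\{Y\}$, and
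$$G=\hat H_2(a),$$
where $\hat H_2$ is the least concave function above $H_2$ on the probability simplex.

We will repeatedly use the bound
$$\int_A|x-z|\,dx\ge\frac{|A|^2}{4},\tag{1}$$
which is an equality when $A$ is an interval with midpoint $z$.

## III. Main Results

We begin by recalling the entropy–distortion function $H^U$ without SI.

**Theorem 1 ([16]).** *For $0<\Delta\le1/4$, $H^U(\Delta)$ is the entropy of the pmf $(p,\dots,p,q)$, with $0\le q<p$, whose squared entries sum to $4\Delta$.*

In particular, $H^U(\Delta)=\log\frac1{4\Delta}+o(1)$ as $\Delta\to0$.

### A. Quantized Side Information

**Theorem 2 (Quantized Side Information).** *For quantized SI and every $\Delta>0$, $H_{SI}(\Delta)$ is the infimum of the entropy of the column sums of a nonnegative matrix $(m_{ki})$, subject to*
$$\sum_i m_{ki}=a_k\ \text{ for all }k,\qquad\sum_{k,i}m_{ki}^2\le4\Delta .$$
*Consequently,*
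$$H_{SI}(\Delta)\ge\log\frac1{4\Delta}-\hat H_2(a).\tag{2}$$
*If the cells are equal, then $H_{SI}(\Delta)=H^U(K\Delta)$.*

*Proof.* Given a code, put $m_{ki}=\mathbb P[Y=k,f(X)=i]$. By (1), its distortion is at least $\frac14\sum m_{ki}^2$. Conversely, cutting cell $k$ into intervals of lengths $m_{ki}$ and decoding to midpoints attains this value. This proves the first claim.

For each nonzero column, let $p_i=\sum_km_{ki}$ and $\pi_i=(m_{ki}/p_i)_k$. Then $\sum_ip_i\pi_i=a$, and Jensen's inequality gives
$$\log4\Delta\ge\log\sum_ip_i^2\|\pi_i\|^2\ge-H(p)-\sum_ip_iH_2(\pi_i).$$
This proves (2).

Finally, $\sum_km_{ki}^2\ge p_i^2/K$. For equal cells, $m_{ki}=p_i/K$ has the required row sums and attains equality. The constraint thus becomes $\sum_ip_i^2\le4K\Delta$, which is the problem without SI at distortion $K\Delta$. ∎

For example, take two equal cells and $\Delta=3/32$. Halving one cell and leaving the other intact shows that $H_C(\Delta)\le0.5$ bit, whereas $H_{SI}(\Delta)=H^U(3/16)\approx0.601$ bit. Thus the equality $H_{SI}=H_C$ in [4, Theorem 2] fails for the unconditional rate defined there. The formula for $H_C$ in that theorem is unaffected. The upper bound in [4, Corollary 1] turns out to be the exact value of $H_{SI}$.

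### B. Noisy Side Information

The next theorem shows that (2) is tight at high rate and extends it to noisy SI.

**Theorem 3 (High-Rate Gain).** *For every measurable channel $P(y|x)$ with a finite output alphabet,*
$$H_{SI}(\Delta)=\log\frac1{4\Delta}-G+o(1)\qquad\text{as }\Delta\to0 .$$

*Proof.* We prove achievability here and the converse in Appendix A.

Take a finite optimal mixture $(\lambda_t,\pi_t)$ with positive weights. Split each set $\{x:S(x)=s\}$ into measurable pieces $E_{s,t}$ of measure $\lambda_t\pi_t(s)$. For large real $N$, put
$$N_t=\lceil N\lambda_t\|\pi_t\|^2\rceil .$$
For each piece of positive measure, take a grid of mesh $|E_{s,t}|/N_t$ and select the $N_t$ grid intervals that overlap the piece most. They cover all but $o(1)$ of it as $N\to\infty$, because a measurable set can be approximated in measure by a finite union of intervals.

A point of $E_{s,t}$ in the $j$th selected interval receives the index $(t,j)$. By admissibility, $s$ is the only set of positive $\pi_t$-mass containing $Y$. The decoder can therefore identify the interval and output its midpoint. The remaining points have total measure $o(1)$. We give them $\lceil N\rceil$ separate indices, using a uniform quantizer on $[0,1]$.

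The distortion is at most
$$\sum_t\frac{\lambda_t^2\|\pi_t\|^2}{4N_t}+o(1/N)\le\frac{1+o(1)}{4N}.$$
Let $\lambda'_t\to\lambda_t$ be the probability of the indices with first component $t$, and let $\lambda'_*\to0$ be that of the separate indices. The entropy is at most
$$\sum_t\lambda'_t\log\frac{N_t}{\lambda'_t}+\lambda'_*\log\frac{\lceil N\rceil}{\lambda'_*}=\log N-G+o(1).$$
Take $N=(1+\epsilon)/(4\Delta)$, let $\Delta\to0$, and then let $\epsilon\to0$. ∎

### C. The Loss Due to a Single Entropy Coder

We return to quantized SI. The envelope can be computed from a convex program in $K$ variables, whose constraint plays the role of Kraft's inequality.

**Theorem 4 (High-Rate Loss).** *For quantized SI,*
$$\lim_{\Delta\to0}\,[H_{SI}(\Delta)-H_C(\Delta)]=\Lambda(a):=H(a)-\hat H_2(a),$$
*and $\Lambda(a)=0$ if and only if the cells are equal. Moreover, $\hat H_2(a)$ is the minimum of $\sum_ka_k\ell_k$ over all $\ell\in\mathbb R^K$ such that*
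$$\sum_k(u-\ell_k)_+^2\le4e^{u-2}\qquad\text{for all }u\in\mathbb R .\tag{3}$$
*If $\ell$ is a minimizer, every pmf $\pi$ used in an optimal mixture satisfies $\pi_k\propto(2+H_2(\pi)-\ell_k)_+$.*

*Proof.* In the notation of Theorem 2,
$$H(f\mid Y)=H(m)-H(a)\ge H_2(m)-H(a)\ge\log\tfrac1{4\Delta}-H(a).$$
Cutting cell $k$ into $\lceil a_k/(4\Delta)\rceil$ equal intervals attains this bound up to $o(1)$. Theorem 3 now gives the limit.

For an optimal mixture,
$$\Lambda(a)=\Big[H(a)-\sum_t\lambda_tH(\pi_t)\Big]+\sum_t\lambda_t[H(\pi_t)-H_2(\pi_t)].$$
Both terms are nonnegative. The first vanishes only if every $\pi_t$ equals $a$, and the second then vanishes only if $a$ is uniform. For uniform $a$, the trivial mixture gives $\Lambda(a)=0$.

Since $a$ is interior to the simplex, $\hat H_2(a)$ is the minimum of $\langle a,\ell\rangle$ over those $\ell$ with $\langle\pi,\ell\rangle\ge H_2(\pi)$ for every pmf $\pi$. We have
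$$H_2(\pi)=\max_u\big[u-2e^{u/2-1}\|\pi\|\big],$$
with the maximum at $u=2+H_2(\pi)$. The condition on $\ell$ is therefore
$$\sum_k\pi_k(u-\ell_k)\le2e^{u/2-1}\|\pi\|\qquad\text{for all }u,\pi .$$
By the Cauchy–Schwarz inequality and its equality case, this is equivalent to (3).

A pmf used in an optimal mixture satisfies $\langle\pi,\ell\rangle=H_2(\pi)$. It thus gives equality in the last display at $u=2+H_2(\pi)$, which forces $\pi_k\propto(u-\ell_k)_+$. ∎

The simplest binning scheme cuts every cell into $N$ equal intervals and sends the position within the cell. We can say exactly when it is optimal for every $N$.

**Corollary 1.** *For quantized SI with $c=\|a\|^2$, the following are equivalent:*

1. *$H_{SI}(c/(4N))=\log N$ for every integer $N\ge1$;*
2. *$\hat H_2(a)=H_2(a)$;*
3. *$\sum_k(a_k+cx)_+^2\le ce^{2x}$ for every real $x$.*

*They hold if $K=2$ or if $\max_ka_k\le2\min_ka_k$. They fail if $Kc\ge2$.*

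*Proof.* The scheme has entropy $\log N$ and distortion $c/(4N)$. Hence (2) and Theorem 3 show that the first two statements are equivalent.

The second statement holds exactly when the tangent plane to $H_2$ at $a$ lies above $H_2$. This plane has coefficients $\ell_k=H_2(a)+2-2a_k/c$. Substituting $u=H_2(a)+2+2x$ in (3) gives the third statement.

For $K=2$, the function $H_2(a)=\log2-\log(1+(a_1-a_2)^2)$ is concave, as is known [17].

In general, put $F(x)=c^{-1}\sum_k(a_k+cx)_+^2$. Then $F(x)\le1+2x+Kcx^2$, with equality near zero. If $Kc\ge2$, we get $F(x)>e^{2x}$ for small negative $x$.

Now let $\mu=\min_ka_k$ and suppose all $a_k\le2\mu$. Summing $(a_k-\mu)(2\mu-a_k)\ge0$ gives
$$c\le3\mu-2K\mu^2\le\frac9{8K}.$$
The function $(e^{2x}-1-2x)/x^2$ is increasing and equals $1+e^{-2}>9/8$ at $x=-1$. Hence $F(x)\le e^{2x}$ for $x\ge-1$. For $x<-1$, the bound $a_k\le2\mu\le2c$ gives $(a_k+cx)_+\le(a_k-c)_+e^{x+1}$. Therefore $F(x)\le F(-1)e^{2x+2}\le e^{2x}$. ∎

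For very unequal cells, the loss can be arbitrarily large.

**Corollary 2.** *Over partitions into $K$ intervals, as $K\to\infty$,*
$$\sup_a\Lambda(a)=\log\log K+\log2-2+o(1).$$
*The lengths $a_k\propto1/k$ attain this value up to $o(1)$.*

*Proof.* The choice $\ell_k=\log(ke^2/2)$ satisfies (3). Indeed, with $A=2e^{u-2}$,
$$\sum_k\big(\log(A/k)\big)_+^2\le\int_0^A\log^2(A/x)\,dx=2A .$$
For $a_k\propto1/k$, this gives $\Lambda(a)\ge\log\big(2e^{-2}\sum_{k\le K}1/k\big)$.

For the upper bound, take any $a$ and a minimizer $\ell$. By Jensen's inequality, $\Lambda(a)\le\log\sum_ke^{-\ell_k}$. Setting $u=\ell_k+2$ in (3) shows that $\ell_k\ge0$. We can rewrite (3) as
$$\sum_ke^{-\ell_k}w(u-\ell_k)\le1,\qquad w(x)=\tfrac14x_+^2e^{2-x},$$
where $\int w=e^2/2$. Integrate over $0\le u\le\log K+B$, with $B=\sqrt{\log K}$, and keep the terms with $\ell_k\le\log K$. The other terms contribute at most one to $\sum_ke^{-\ell_k}$. Thus
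$$\sum_ke^{-\ell_k}\le1+\frac{\log K+B}{\int_0^Bw}=(2e^{-2}+o(1))\log K .\qquad∎$$

### D. Blocks of Samples

Let $V=\operatorname{Var}(\log a_Y)$ be the varentropy of the quantized SI, and let $\gamma=0.5772\ldots$ be Euler's constant. Define
$$\psi(V)=\begin{cases}V/2,&0\le V\le1,\\ \frac12\log(eV),&V>1.\end{cases}$$

**Theorem 5 (Block Compression).** *Fix a quantized SI model. If $n\to\infty$ and $\Delta=\Delta_n>0$ satisfies $n^2\Delta\to0$, then*
$$H_{C,n}(\Delta)=n\log\frac1{2e\Delta}-nH(a)+\frac12\log(2\pi n)-\gamma+o(1)$$
*and*
$$H_{SI,n}(\Delta)=H_{C,n}(\Delta)+\psi(V)+o(1).$$

*Proof.* See Appendix B. ∎

The usual volume converse gives $-1$ in place of $-\gamma$, which is too weak to determine a loss of constant order. We close this gap by showing that high-dimensional $\ell_1$ balls of nearly equal radii and bounded total density cover no more than randomly placed ones do.

**Lemma 1.** *Give the torus $\mathbb R^n/(A_n\mathbb Z)^n$ the uniform probability measure, where $A_n/n\to\infty$. Fix $\rho>0$. For each $n$, take a family of $\ell_1$ balls whose measures sum to at most $\rho$ and whose radii satisfy $\sup_j|r_j/n-1|\to0$. Then their union has measure at most $1-e^{-\rho}+o(1)$.*

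*Proof.* See Appendix C. ∎

## IV. Illustrations and Discussion

The table lists the savings and losses, in nats, for four partitions.

| Cell lengths $a$ | $H(a)$ | $H_2(a)$ | $\hat H_2(a)$ | Scalar loss $\Lambda(a)$ | Block loss $\psi(V)$ |
|---|---|---|---|---|---|
| $(1/2,1/2)$ | 0.693 | 0.693 | 0.693 | 0 | 0 |
| $(3/4,1/4)$ | 0.562 | 0.470 | 0.470 | 0.092 | 0.113 |
| $(9/10,1/10)$ | 0.325 | 0.198 | 0.198 | 0.127 | 0.217 |
| $(1/2,1/32,\dots,1/32)$ | 2.079 | 1.326 | 1.586 | 0.494 | 0.827 |

The first three rows are covered by Corollary 1. In the third, a single entropy coder forfeits about 39% of the value of the SI.

In the last row, averaging the sixteen small coordinates of a pmf can only increase $H_2$. It therefore suffices to take the concave envelope of $-\log((1-\delta)^2+\delta^2/16)$ at $\delta=1/2$. Numerically, the optimum mixes $\delta=0$ with $\delta\approx0.835$. The resulting code has short codewords shared by all cells and long codewords reserved for the large cell. Theorem 4 shows that the supports in an optimal mixture are always nested in this way.

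The threshold $V=1$ has a similar explanation. For a conditional block code, the ideal codeword length fluctuates with $Y^n$ on the scale $\sqrt{nV}$. A single coder can ignore these fluctuations, and the resulting uneven distortion costs $V/2$. It can also follow them, but then the codeword length reveals information about $Y^n$. This trade-off is a Gaussian rate–distortion problem, in which following the fluctuations pays only when $V>1$.

For noisy SI, the high-rate gain depends only on which outputs are possible. If $P(y|x)>0$ for all $x$ and $y$, then $G=0$. As another example, take $K\ge3$ equal cells, and let $Y$ be the true cell index or its cyclic successor, each with positive probability. Admissible pmfs are then supported on matchings of a $K$-cycle. Rotating a largest matching gives $G=\log\lfloor K/2\rfloor$, whatever the two probabilities are.

In summary, we have found the high-rate value of any finite-valued SI for a uniform source with a single entropy coder, and the limiting block loss for quantized SI. Theorem 3 does not cover the continuous-valued noisy SI of [4]. Theorem 5 does not cover fixed distortion, where the cell boundaries contribute to the rate. Finding the block loss in that regime remains open.

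## Appendix A: Proof of the Converse in Theorem 3

Fix $\epsilon\in(0,1)$. Partition $[0,1]$ into countably many measurable sets according to $S(x)$ and the integers $\lfloor\log P(y|x)/\log(1-\epsilon)\rfloor$, $y\in S(x)$. Keep finitely many of these sets and approximate them from inside by compact sets.

This gives disjoint compact sets $F_j$ of total measure at least $1-\epsilon$. Let $w_j$ be the value of $P(\cdot|x)$ at one point of $F_j$. Then for all $x\in F_j$,
$$S(x)=\operatorname{supp}w_j,\qquad P(y|x)\ge(1-\epsilon)w_j(y).$$
Let $\delta>0$ be a lower bound on the distances between the $F_j$, and let $\eta$ be the smallest positive value of $(1-\epsilon)w_j(y)$.

Take a code with distortion at most $\Delta$, and put
$$d(x)=\sum_yP(y|x)\,|x-g(f(x),y)| .$$
Call $x$ *good* if it lies in some $F_j$ and $d(x)<\eta\delta/2$. By Markov's inequality, the other points have measure at most $\epsilon+2\Delta/(\eta\delta)$.

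A good point $x$ is at distance less than $\delta/2$ from $g(f(x),y)$ for every $y\in S(x)$. Hence two good points that have the same index and lie in different sets $F_j$ have disjoint sets $S(x)$.

For an index $i$ of probability $p_i>0$, let $d_i$ be the conditional distortion and $\theta_i$ the conditional probability of a good point. If $\theta_i>0$, let $\pi_i$ be the pmf of $S(X)$ given that $X$ is good and has index $i$. By the previous paragraph, $\pi_i$ is admissible, and each value of $S(X)$ occurring in it comes from a single $F_j$. Applying (1) to each reconstruction point and averaging with $w_j$ gives
$$\frac{4d_i}{p_i}\ge(1-\epsilon)\,\theta_i^2\,\|\pi_i\|^2 .$$

We also have $4d_i/p_i\ge1/K$. To see this, split $f^{-1}(i)$ according to the nearest of its $K$ reconstruction points, and apply (1) and the Cauchy–Schwarz inequality.

Average the logarithms of these two bounds with weights $\theta_i$ and $1-\theta_i$. Since $\theta\log\theta\ge\theta-1$,
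$$\log\frac{4d_i}{p_i}\ge\log(1-\epsilon)-\theta_iH_2(\pi_i)-(1-\theta_i)(2+\log K),$$
where the middle term is zero if $\theta_i=0$.

The pmfs $\pi_i$ with weights $p_i\theta_i$ can be completed to a mixture for $S(X)$ by adding point masses. Therefore $\sum_ip_i\theta_iH_2(\pi_i)\le G$. Jensen's inequality now gives
$$H(f)+\log4\Delta\ge\sum_ip_i\log\frac{4d_i}{p_i}\ge-G+\log(1-\epsilon)-\Big(\epsilon+\frac{2\Delta}{\eta\delta}\Big)(2+\log K).$$
Let $\Delta\to0$ and then $\epsilon\to0$. ∎

## Appendix B: Proof of Theorem 5

The unit $\ell_1$ ball has volume $\omega_n=2^n/n!$. Put
$$L=-\log\big(\omega_n(n\Delta)^n\big)=n\log\frac1{2e\Delta}+\frac12\log(2\pi n)+o(1),$$
$$Z_n=\frac{-\log P(Y^n)-nH(a)}{\sqrt n}.$$
Then $Z_n$ converges in law to $Z\sim\mathcal N(0,V)$. It has mean zero and bounded fourth moment, and $|Z_n|=O(\sqrt n)$.

The Gaussian rate–distortion function is $\frac12(\log(V/D))_+$. Adding $D/2$ and minimizing over $D$ gives
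$$\inf_{P_{T|Z}}\Big[I(Z;T)+\tfrac12\mathbb E(T-Z)^2\Big]=\psi(V).\tag{4}$$

### Achievability

*Quantizing one box.* Fix $\sigma,\beta>0$. Let $E\subseteq[0,1]^n$ be a box with all sides at least $\sigma$, and let $N\ge(\beta/\Delta)^n$. We claim that some $N$-point codebook quantizes a uniform point of $E$ with mean $\ell_1$ error at most
$$n\Delta\Big[\Big(1-\frac\gamma n\Big)\Big(\frac{e^L|E|}{N}\Big)^{1/n}+o(1/n)\Big],\tag{5}$$
uniformly in $E$ and $N$.

Enlarge $E$ by $r_0=4n\Delta/\beta$ on every side to obtain a box $E'$. Since $n^2\Delta\to0$, we have $|E'|^{1/n}=|E|^{1/n}(1+o(1/n))$. Draw $N$ independent uniform points in $E'$, and let $R$ be the distance from a fixed $x\in E$ to the nearest one.

For $r\le r_0$, the ball of radius $r$ about $x$ lies in $E'$, so
$$\mathbb P[R>r]\le\exp(-N\omega_nr^n/|E'|).$$
The integral of the right side over $r\ge0$ is $\Gamma(1+1/n)\,(|E'|/(N\omega_n))^{1/n}$.

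For large $n$, the diameter of $E'$ is at most $2n$. For $r\le2n$, the ball therefore contains $x+\frac r{2n}(E'-x)\subseteq E'$. Hence $\mathbb P[R>r]\le\exp(-N(r/2n)^n)$ for every $r\ge0$, and the range $r>r_0$ contributes at most
$$\frac{2n\Delta}\beta\int_2^\infty e^{-s^n}ds=o(\Delta).$$
Since $\Gamma(1+1/n)=1-\gamma/n+O(n^{-2})$ and $(e^L|E|/N)^{1/n}$ is bounded, (5) follows.

*The conditional code.* Fix $\epsilon>0$. In the box $\{Y^n=y\}$, use $\lceil P(y)e^{L-\gamma+\epsilon}\rceil$ points. The hypotheses of (5) hold with constants depending only on $a$. Thus the distortion is at most $\Delta$ for large $n$, and the conditional entropy is at most $L-nH(a)-\gamma+\epsilon+o(1)$.

*The decoder-only code.* Choose a channel $\kappa(t|z)$ that comes within $\epsilon$ of (4), has finitely many real outputs, is continuous in $z$, and is bounded away from zero. For $V\le1$, take $T=0$. For $V>1$, quantize the output of the Gaussian test channel and mix in a small uniform component.

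Cut each box $\{Y^n=y\}$ along its first coordinate into slabs $E_{y,t}$ of relative widths $\kappa(t|Z_n(y))$. Let $T$ be the label of the slab containing $X^n$, and let $\lambda_t=\mathbb P[T=t]$. Put $b=\psi(V)-\gamma+2\epsilon$. Quantize $E_{y,t}$ with
$$N_t=\Big\lceil\lambda_t\exp\big(L-nH(a)-\sqrt n\,(t-\mathbb ET)+b\big)\Big\rceil$$
points, and send $t$ together with the number of the chosen point. Because $N_t$ does not depend on $y$,
$$H(f)\le\sum_t\lambda_t\log\frac{N_t}{\lambda_t}=L-nH(a)+b+o(1).$$

The hypotheses of (5) hold with constants independent of $n$. Moreover, $e^L|E_{Y^n,T}|/N_T\le e^Q$, where
$$Q=\sqrt n\,(T-\mathbb ET-Z_n)+\log\frac{\kappa(T|Z_n)}{\lambda_T}-b .$$
The variable $Q/n$ is bounded, and $\mathbb E|Q/n|^3=O(n^{-3/2})$. Taylor expansion and the central limit theorem give
$$\mathbb Ee^{Q/n}=1+\frac{I(Z_n;T)+\frac12\operatorname{Var}(T-Z_n)-b+o(1)}n\le1+\frac{\gamma-\epsilon+o(1)}n .$$
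By (5), the distortion is at most $\Delta$ for large $n$. Letting $\epsilon\to0$ proves both upper bounds.

### Converse

Take a sequence of codes within $o(1)$ of the relevant infimum. Since $Y^n$ is a function of $X^n$, so is the index $M$ in either problem. Let $R$ be the $\ell_1$ reconstruction error, and let $v=P(M,Y^n)$ be the volume of the cell of $(M,Y^n)$ containing $X^n$. Define
$$W=\frac{\omega_nR^n}{v},\qquad U=n\log\frac R{n\Delta}=\log W+\log v+L .$$
Within a cell of volume $v$, the event $W\le w$ lies in a ball of volume $wv$. Hence
$$\mathbb P[W\le w]\le w,\tag{6}$$
and the negative part of $\log W$ has mean at most one.

Let $\phi_n(x)=n(e^{x/n}-1)-x\ge0$. The distortion constraint says that $\mathbb Ee^{U/n}\le1$, so $-\mathbb EU\ge\mathbb E\phi_n(U)$. Using $H(M,Y^n)=-\mathbb E\log v$, we obtain
$$H(M|Y^n)-L+nH(a)\ge\mathbb E\log W+\mathbb E\phi_n(U),\tag{7}$$
$$H(M)-L+nH(a)\ge\mathbb E\log W+\mathbb E\phi_n(U)+I(M;Y^n).\tag{8}$$

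By achievability, the relevant left side is bounded above. Thus $\mathbb E|\log W|$ and $\mathbb E\phi_n(U)$ are bounded. In the decoder-only problem, so is $I(M;Y^n)$.

The function $\phi_n$ is monotone on each side of zero, and $\phi_n(\sqrt n\,x)\to x^2/2$ locally uniformly. It follows that $U/\sqrt n$ is tight. In particular, $|\log v+L|\le n^{3/4}$ with probability tending to one.

*The term $\mathbb E\log W$.* Fix $w>0$. For every cell with $|\log v+L|\le n^{3/4}$, take the ball of volume $wv$ about its reconstruction point. These balls have radii $n\Delta(1+o(1))$, uniformly, and total volume at most $w$. Project them onto the unit torus and rescale by $1/\Delta$. Since $n\Delta\to0$, Lemma 1 applies and gives
$$\limsup_n\mathbb P[W\le w]\le1-e^{-w}.$$
Integrate the two tails of $\log W$, using Fatou's lemma for the upper tail and (6) to dominate the lower tail. This yields
$$\liminf_n\mathbb E\log W\ge\int_0^\infty e^{-w}\log w\,dw=-\gamma .\tag{9}$$
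Together with (7), this proves the formula for $H_{C,n}$.

*The remaining terms in (8).* Let
$$\imath=\log\frac{P(M,Y^n)}{P(M)P(Y^n)},\qquad T_n=\frac{L+\log P(M)-nH(a)}{\sqrt n}.$$
The negative part of an information density has mean at most $1/e$, so $\mathbb E|\imath|$ is bounded. Therefore
$$\frac U{\sqrt n}=T_n-Z_n+\frac{\log W+\imath}{\sqrt n},$$
where the last term tends to zero in probability.

The pairs $(Z_n,T_n)$ are thus tight. Consider any subsequence along which they converge in law to some $(Z,T)$. Since $T_n$ is a function of $M$ and $Z_n$ is a function of $Y^n$, we have $I(M;Y^n)\ge I(T_n;Z_n)$. Lower semicontinuity of mutual information, Fatou's lemma and (4) give, along this subsequence,
$$\liminf\big[I(M;Y^n)+\mathbb E\phi_n(U)\big]\ge I(Z;T)+\tfrac12\mathbb E(T-Z)^2\ge\psi(V).$$
Every subsequence has a further subsequence of this kind. Combining the bound with (8) and (9) completes the proof. ∎

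## Appendix C: Proof of Lemma 1

Let $B_j$ be the balls and $z_j$ their centers. Differences on the torus denote their shortest representatives. Put
$$e_j(x)=\|x-z_j\|_1-r_j,\qquad s_j(x)=\operatorname{sgn}(x-z_j),\qquad q_{jk}(x)=\frac{\langle s_j(x),s_k(x)\rangle}n .$$
Fix $\tau>1$. Let $X'$ be uniform on the torus, let $\xi\sim\mathcal N(0,(\tau/n)I_n)$ be independent of it, and set $X=X'+\xi$. Then $X$ is also uniform and independent of $\xi$. All limits $n\to\infty$ below are taken with $\tau$ fixed.

*Step 1: A local expansion.* Let $y$ be independent of $\xi$ and uniform on an $\ell_1$ ball or shell about zero, with $\|y\|_1/n\to1$ in probability. We claim that
$$\|y+\xi\|_1=\|y\|_1+\langle\operatorname{sgn}y,\xi\rangle+\tau/2+o_P(1).\tag{10}$$
We can write $y=\nu\zeta$, where the $\zeta_i$ are independent with density $e^{-|x|}/2$ and $\nu\to1$ in probability. The remainder after the linear term is
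$$\sum_i2(|\xi_i|-\nu|\zeta_i|)_+\mathbf 1\{\xi_i\zeta_i<0\}.$$
For a constant $\nu>0$, this sum has mean $\tau/(2\nu)+o(1)$ and variance $O(n^{-1/2})$. It is monotone in $\nu$, so (10) follows.

Similarly, the number of coordinates in which $y$ and $y+\xi$ differ in sign is $O_P(\sqrt n)$. These estimates hold uniformly over the balls and shells used below. Wrapping around the torus has vanishing probability because $A_n/n\to\infty$.

*Step 2: Reduction to Gaussian events.* Call $j$ a *candidate* if $|e_j(X')-\tau/2|\le\tau^{2/3}$. Comparing volumes shows that the number $J$ of candidates satisfies
$$\mathbb EJ\le\rho e^{\tau/2+\tau^{2/3}}+o(1).\tag{11}$$

Given $X\in B_j$, the variable $-e_j(X)$ converges in law to a standard exponential. Apply (10) with $-\xi$. It shows that $e_j(X')-\tau/2$ converges in law to an $\mathcal N(0,\tau)$ variable minus an independent standard exponential. This limit has second moment $\tau+2$. Summing over $j$, we obtain
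$$\mathbb P[X\in B_j\text{ for some noncandidate }j]\le\rho(\tau+2)\tau^{-4/3}+o(1).\tag{12}$$

For each candidate, define
$$\Xi_j=-\frac{\langle s_j(X'),\xi\rangle}{\sqrt\tau},\qquad h_j=\frac{e_j(X')+\tau/2}{\sqrt\tau}\ge h:=\sqrt\tau-\tau^{1/6}.$$
Given $X'$, the $\Xi_j$ are jointly Gaussian with mean zero, variance one and correlations $q_{jk}(X')$.

Conditioned on $j$ being a candidate, $X'-z_j$ is uniform on a shell. By (10) and the boundedness of the Gaussian density, the events $\{X\in B_j\}$ and $\{\Xi_j\ge h_j\}$ then differ with probability $o(1)$. By (11), the expected number of candidates for which they differ is $o(1)$. The same argument shows that, with probability tending to one, $s_j(X)$ and $s_j(X')$ differ in at most $n^{3/4}$ coordinates for every candidate.

*Step 3: Negative correlations are rare.* We show that for every $\epsilon\in(0,1)$,
$$\mathbb P[\,X\in B_j\cap B_k\text{ and }q_{jk}(X)<-2\epsilon\text{ for some }j,k\,]\to0 .\tag{13}$$
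Outside the exceptional events of Step 2, such a pair consists of candidates with $q_{jk}(X')<-\epsilon$ and $\Xi_j+\Xi_k\ge2h$. For one such pair, the conditional probability of the last inequality is at most $e^{-h^2/(1-\epsilon)}$.

By (11) and Markov's inequality, $J\le e^{\tau/2+2\tau^{2/3}}$ except with probability $\rho e^{-\tau^{2/3}}+o(1)$. A union bound over pairs therefore bounds the upper limit of the probability in (13) by
$$\rho(\tau+2)\tau^{-4/3}+\rho e^{-\tau^{2/3}}+\exp\Big(\tau+4\tau^{2/3}-\frac{h^2}{1-\epsilon}\Big).$$
That probability does not depend on $\tau$, and the bound tends to zero as $\tau\to\infty$. This proves (13) for every family satisfying the hypotheses of the lemma.

*Step 4: Comparison with independent events.* Fix $\tau$ again. Apply (13) at the uniform point $X'$ to the enlarged balls of radii $r_j+\tau/2+\tau^{2/3}$, whose total measure is bounded. For any $\epsilon>0$, all pairs of candidates then satisfy $q_{jk}(X')\ge-\epsilon$ with probability tending to one.

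Let $\Xi_0$ be an independent standard normal variable. On this event, the variables
$$\Xi'_j=\frac{\Xi_j+\sqrt\epsilon\,\Xi_0}{\sqrt{1+\epsilon}}$$
are conditionally standard normal with nonnegative correlations. For such jointly Gaussian variables, Slepian's inequality [18] states that
$$\mathbb P[\Xi'_j<h_j\text{ for all candidates }j\mid X']\ge\prod_j(1-p_j),$$
where $p_j=\mathbb P[\Xi_j\ge h_j\mid X']$.

Replacing $\Xi'_j$ by $\Xi_j$ changes each event with a probability that tends to zero as $\epsilon\to0$, uniformly in $h_j$. Since $\mathbb EJ$ is bounded, we conclude that
$$\mathbb P[\Xi_j<h_j\text{ for all candidates }j]\ge\mathbb E\prod_j(1-p_j)-o(1).$$

Every $p_j$ is at most $\bar p=e^{-h^2/2}$, and Step 2 gives $\mathbb E\sum_jp_j\le\rho+o(1)$. Using $1-p_j\ge e^{-p_j/(1-\bar p)}$, Jensen's inequality and (12), we get
$$\liminf_n\mathbb P\Big[X\notin\bigcup_jB_j\Big]\ge e^{-\rho/(1-\bar p)}-\rho(\tau+2)\tau^{-4/3}.$$
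As $\tau\to\infty$, the right side tends to $e^{-\rho}$. ∎
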